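\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Nonconvex Optimization over Networks: Treewidth and the Size of $\epsilon$-Accurate Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm CPCA of He, He, Chen, and Guan reduces univariate distributed nonconvex optimization to a polynomial problem, which one small semidefinite program (SDP) solves exactly. We ask how large this SDP must be when many variables are coupled through a network. The local objectives are bounded polynomials of a fixed degree at least eight on a box, the SDP is any one whose data depend affinely on them, and the accuracy $\epsilon$ is below a fixed inverse power of the problem size. We prove that on \emph{every} network in which each variable is shared by at most two agents, the SDP has size at least $(1/\epsilon)^{cw-2}$. Here $w$ is the treewidth of the interaction graph and $c>0$ is an absolute constant. A linear program attains the exponent $(w+1)/2$, so for large $w$ the optimal exponent is $\Theta(w)$. Without the restriction on sharing, we obtain exponents of order $w$ for planar interaction graphs, $w/\mathrm{polylog}\,w$ for two-dimensional variables, and $w^{1/10}$ in general. The proof hides a parity contradiction in a network flow and uses separated scales to make one scalar link act as several independent ones.
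\end{abstract}

\section{Introduction}\label{sec:intro}
Polynomial proxies give a route to global optimality in distributed nonconvex optimization. In the Chebyshev-Proxy-and-Consensus-based Algorithm (CPCA) of He et al.~\cite{he}, agents approximate their univariate objectives, average the coefficients, and minimize the resulting polynomial. The last stage can be written as one SDP, whose size is $\mathcal O(\log(1/\epsilon))$ for analytic objectives.

For several variables, \cite[Sec.~V-D]{he} proposes a hierarchy of SDPs and lists the reduction of its cost as an open issue. In a network, each agent usually sees only a few of the variables, and one may hope that a well-chosen SDP makes good use of this sparsity. This article measures how much it can gain.

\subsection{Related Work}
\textit{Sparse Polynomial Optimization:}
Sparse moment hierarchies \cite{waki,lasserre} attach a matrix to each bag of a tree decomposition, and rates for them are given in \cite{korda}. Bienstock and Mu\~noz \cite{bm} construct linear programs (LPs) whose size grows as $(1/\epsilon)^{\mathcal O(w)}$ for treewidth $w$. Our upper bound is a simple instance of this approach.

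\textit{Lower Bounds via Treewidth:}
Faenza, Mu\~noz, and Pokutta \cite{fmp} show that some $0/1$ sets of treewidth $w$ need exact formulations of size $2^{\Omega(w)}$. Aboulker et al.~\cite{aboulker} prove such a bound for LP formulations of the correlation polytope in proper minor-closed classes, and conjecture it for all graphs. Marx \cite{marx} treats constraint satisfaction on all graphs, under the exponential time hypothesis and with a loss of $\log w$ in the exponent. These results concern discrete variables.

\textit{Lower Bounds for SDPs:}
Scheiderer \cite{scheiderer} shows that nonnegative multivariate polynomials have no exact SDP description in general. Degree bounds for the standard hierarchies are given in \cite{blomenhofer}. Lee, Raghavendra, and Steurer \cite{lrs} introduced the method of turning an arbitrary SDP into a low-degree sum of squares. Recent work obtains exponential or nearly exponential bounds for discrete problems \cite{openai,kl,bi}. We follow this method and claim no priority for the principle of approximating a positive semidefinite function by a low-degree square. To our knowledge, these works give no bound of the form $(1/\epsilon)^{\Omega(w)}$ on a prescribed network.

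\subsection{Motivations}
The LPs above discretize every variable, and so make little use of smoothness. In one variable, an SDP avoids discretization and is exponentially smaller than a grid. It is natural to ask whether a better basis or hierarchy could give a similar saving on some networks of large treewidth.

A hard network does not answer this question, because a designer must work with the network that is given. A bound for every network meets two obstacles. Routing a fixed hard instance through a general graph loses a logarithmic factor. Moreover, a link may carry a single real number, and a polynomial of bounded degree cannot unpack several numbers from its digits.

\subsection{Contributions}
We consider SDPs whose data are affine in local objectives of degree at least eight, at an accuracy that is polynomially small in the problem size.
\begin{itemize}
\item We prove the size bound $(1/\epsilon)^{cw-2}$ on every network in which each variable is shared by at most two agents (Theorem~\ref{thm:main}). The bound is unconditional and allows scalar links and arbitrary degrees. For large $w$, its exponent is optimal up to a constant factor.
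\item We treat arbitrary patterns of sharing (Theorem~\ref{thm:general}). In particular, for fixed degree, the exponent of $1/\epsilon$ is bounded over a family of patterns if and only if the treewidth is bounded.
\item We give a multiscale construction that overcomes both obstacles. It builds the hard instance on the given network and superposes circulations at nine scales.
\end{itemize}

\subsection{Organization and Notations}
Section~\ref{sec:formulation} defines the model and lists the results that we quote. Section~\ref{sec:design} constructs the hard instances, and Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:discussion} covers arbitrary patterns and the limits of the results. Section~\ref{sec:conclusion} concludes.

\emph{Notations:}
$\mathbb S^r_+$ is the cone of positive semidefinite (PSD) matrices of order $r$, $\langle A,B\rangle=\tr(A^\top B)$, and $\|A\|$ is the Frobenius norm. For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its monomial coefficients. For $s\in\{\pm1\}^k$, $s^S=\prod_{j\in S}s_j$. Graphs may have parallel edges. $L(G)$ is the line graph of $G$, $\tw$ is treewidth, and $\partial K$ is the set of edges with exactly one end in $K$.

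\section{Problem Description and Preliminaries}\label{sec:formulation}
\subsection{Problem Description}
There are $N$ agents and $n$ scalar variables. Agent $i$ has a nonempty \emph{scope} $\mathcal I_i\subseteq\{1,\ldots,n\}$, and the scopes cover all the variables. The problem is
\begin{equation}\label{eq:problem}
f^*=\min_{x\in[-1,1]^n}f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x_{\mathcal I_i}).
\end{equation}
An instance $F=(f_1,\ldots,f_N)$ is \emph{admissible} if every $f_i$ is a polynomial of total degree at most $m$ with $|f_i|\le1$ on the box. The \emph{interaction graph} $\Gamma$ joins two variables when they lie in a common scope. We write $w=\tw(\Gamma)$.

\begin{definition}\label{def:sdp}
A \emph{formulation of size $r\ge1$} is a program
\begin{equation}\label{eq:sdp}
\val(F)=\sup_{\mu,v}\{\mu:\ \mathcal L(F,\mu,v)\in\mathbb S^r_+,\ \mathcal A(F,\mu,v)=0\},
\end{equation}
where $\mathcal L,\mathcal A$ are affine maps and $v$ has any finite dimension. It is \emph{$\epsilon$-accurate} if $|\val(F)-f^*|\le\epsilon$ for all admissible $F$. The least size of such a formulation is denoted by $r(\epsilon)$.
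\end{definition}

The maps may depend arbitrarily on the scopes, $m$, and $\epsilon$. The orders of several PSD blocks are added, and a linear inequality counts as one. The definition covers the SDPs in \cite[Sec.~V-B]{he} and sums of squares in any fixed basis. By duality on the smallest face, it also covers any relaxation that minimizes a cost linear in $F$ over a fixed spectrahedron. The formulation need not be sparse, solvable in a distributed way, or a lower bound on $f^*$.

The main theorem uses the following assumption.
\begin{assumption}\label{assump:link}
Every variable lies in at most two scopes.
\end{assumption}
Thus a variable is either private or attached to a link between two agents, like the flow on a tie line. The topology and the number of variables per link are arbitrary.

\subsection{Preliminaries}
We call a graph $G$ \emph{$\kappa$-linked} if it has an edge set $W$ with the following property. For every set $S$ of at most $\kappa$ edges, one component $\mathcal C(S)$ of $G-S$ contains more than half of the edges of $W$. Note that $\mathcal C(S')\subseteq\mathcal C(S)$ if $S\subseteq S'$. We quote five facts.

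\emph{(F1) Balanced separators} \cite{reed}. If $\kappa\ge1$ is an integer and $\tw(L(G))>4\kappa$, then $G$ is $\kappa$-linked. This is the Robertson--Seymour separator criterion applied to $L(G)$.

\emph{(F2) Spanning trees} \cite{jaeger}. A $3$-edge-connected graph has three spanning trees such that no edge belongs to all three.

\emph{(F3) Detachments} \cite{nw}. Let $G$ be loopless and $3$-edge-connected. Write the degree of each vertex as a sum of one or more integers, each at least $3$, never using $6=3+3$. Then one can split each vertex into vertices of these degrees, dividing its edges among them, so that the result is $3$-edge-connected.

\emph{(F4) Expanders} \cite{bollobas}. There is $\beta_0>0$ such that, for every $p$, some loopless graph on $p$ vertices has maximum degree at most $3$ and $|\partial K|\ge\beta_0|K|$ whenever $|K|\le p/2$.

\emph{(F5) Minors.} A graph of treewidth $w\ge2$ has a subgraph of maximum degree at most $3$ and treewidth $\Omega(w/\mathrm{polylog}\,w)$ \cite{cc}. It has a square grid minor of side $\Omega(w^{1/10})$ \cite{ct}, and of side $\Omega(w)$ if it is planar \cite{rst}.

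\section{Hard Instances: Design and Analysis}\label{sec:design}
We construct objectives that are positive because of a global parity obstruction. We then choose test points on which low-degree squares cannot detect this obstruction. Finally, we show that averaging over the test points makes any small SDP certificate close to such a square.

\subsection{Construction of a Frame}
\begin{definition}
A \emph{frame} consists of the following data.
\begin{enumerate}
\item A loopless graph $H$ with at most $n$ vertices, $k\le2n$ edges, and maximum degree at most $7$, together with a $3$-edge-connected spanning subgraph $H_0$.
\item An agent for each vertex of $H$, called its \emph{owner}.
\item Pairwise vertex-disjoint paths in $\Gamma$, called \emph{chains}, one for each edge of $H_0$. A chain may be a single variable.
\item A map $j\mapsto e(j)$ from $E(H)$ to $E(H_0)$ that is at most three-to-one and is the identity on $E(H_0)$. The chain of $e(j)$ must meet the scope of the owner of each end of $j$.
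\end{enumerate}
The frame is $\kappa$-linked if $H$ is.
\end{definition}

\begin{lemma}\label{lem:frame}
There are absolute constants $c_1,w_0>0$ such that, if Assumption~\ref{assump:link} holds and $w\ge w_0$, there is a $\kappa$-linked frame with $\kappa\ge c_1w$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frame}.
\end{proof}

For the rest of this section, fix a $\kappa$-linked frame with $\kappa\ge16$, and let $d=\lfloor\kappa/4\rfloor$. Orient the edges. Let $M$ and $M_0$ be the signed vertex-edge incidence matrices of $H$ and $H_0$.

Divide $E(H)$ into three classes on which $e(\cdot)$ is injective. Divide each class further according to a tree from (F2), applied to $H_0$, that omits $e(j)$. This gives every edge a \emph{level} $\ell(j)\in\{1,\ldots,9\}$. Number the edges $1,\ldots,k$ so that $\ell(j)$ is nonincreasing.

Let $c_j\in\{0,\pm1\}^{E(H_0)}$ be the fundamental cycle of $e(j)$ for the tree of its level, oriented along $e(j)$. Let $g_j\in\{0,\pm1\}^{E(H_0)}$ be a signed path in $H_0$ between the ends of $j$, oriented like $j$. Then $M_0g_j$ is the $j$-th column of $M$, and
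\begin{equation}\label{eq:cycles}
M_0c_j=0,\qquad c_{j'}(e(j))=\mathbf 1_{j=j'}\ \text{ if }\ell(j)=\ell(j').
\end{equation}
Finally, fix $0<\eta\le(2nN)^{-40}$ and set
\begin{equation}\label{eq:scales}
\rho=\eta^2,\quad Y=\rho^{-10},\quad \sigma=\rho^{20},\quad \delta=\sigma\eta,\quad \gamma=\frac{\delta^8}{n^2}.
\end{equation}

\subsection{Parity-based Local Objectives}
Choose integers $q_u\equiv\deg_H(u)\pmod 2$ with $\sum_uq_u\equiv2\pmod4$. This is possible because the degrees have an even sum. Let $Q_u$ be the four integers in $[-8,7]$ that are congruent to $q_u$ modulo $4$. They are spaced $4$ apart, so
\begin{equation}\label{eq:well}
\phi_u(\zeta)\triangleq\prod_{q\in Q_u}(\zeta-q)^2\ge\dist(\zeta,Q_u)^2 .
\end{equation}
For a parameter $\theta=(a,b)\in[-Y,Y]^k\times[0,1]^k$ and a flow $X\in\mathbb R^{E(H_0)}$, define the perturbed net inflows
\begin{equation}\label{eq:z}
z=M_0X-\sigma M\big(a_j+b_j\rho^{-\ell(j)}X_{e(j)}\big)_{j=1}^k .
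\end{equation}
They satisfy $\sum_uz_u=0$ for every $X$. To obtain a function $z_u(x)$ of the variables, replace each $X_e$ in $z_u$ by a variable of the chain of $e$ that the owner of $u$ sees. Put
\begin{equation}\label{eq:P}
P_\theta(x)=\delta^8\sum_u\phi_u\big(z_u(x)/\delta\big)+\sum_{(h,h')}(x_h-x_{h'})^2,
\end{equation}
where the last sum runs over consecutive variables of chains.

\begin{lemma}\label{lem:positive}
$P_\theta$ has degree at most $8$, and each of its monomials is supported in a scope. Moreover, $\|P_\theta-\gamma\|_1\le9^8n$ and $P_\theta\ge\gamma$ on $\mathbb R^n$.
\end{lemma}
\begin{proof}
The first two claims hold by construction. For $q\in Q_u$,
\[
\|z_u-\delta q\|_1\le7+7\rho^{10}+7\rho^{11}+8\delta\le8 .
\]
Hence $\|P_\theta-\gamma\|_1\le8^8n+4n+1\le9^8n$.

Suppose that $P_\theta(x)<\gamma$. By \eqref{eq:well}, each $z_u(x)/\delta$ is at distance less than $1/n$ from $Q_u$. Their sum is at distance less than $1$ from $2+4\mathbb Z$, so $|\sum_uz_u(x)|>\delta$. On the other hand, two variables of one chain differ by at most $n\sqrt\gamma=\delta^4$. If they were equal, the sum would vanish. Hence $|\sum_uz_u(x)|\le8n\delta^4<\delta$, a contradiction.
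\end{proof}

The next lemma adapts the functional of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck} for parity systems to linked graphs.

\begin{lemma}\label{lem:pseudo}
There is a linear functional $\pE$ on real functions of $s\in\{\pm1\}^k$ such that
\begin{enumerate}
\item $\pE[1]=1$ and $|\pE[s^S]|\le1$ for all $S$;
\item $\pE[\psi^2]\ge0$ whenever $\deg\psi\le d$;
\item $\pE[\phi_u((Ms)_u)]=0$ for every vertex $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pseudo}.
\end{proof}

\subsection{Multiscale Test Points}
For $t\in[0,1]^k$ and $y\in[-2Y,2Y]^k$, consider the flow
\begin{equation}\label{eq:test}
X(t,y)=\sum_{j}\rho^{\ell(j)}t_jc_j+\sigma\sum_jy_jg_j .
\end{equation}
Its entries are bounded by $k\rho+2k\rho^{10}\le1$. Let $x(t,y)\in[-1,1]^n$ give the value $X_e$ to every variable of the chain of $e$, and $0$ to variables outside the chains. This map does not depend on $\theta$.

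Edge $j$ sees the coarser circulations through the offset
\[
\tau_j(t)=\sum_{j':\,\ell(j')<\ell(j)}\rho^{\ell(j')-\ell(j)}t_{j'}c_{j'}(e(j)).
\]
Since $|\tau_j|\le k\rho^{-8}$, the numbering and \eqref{eq:scales} give
\begin{equation}\label{eq:triangular}
\tau_j\text{ depends only on }t_{j+1},\ldots,t_k,\qquad |\tau_j|+2\le Y/k .
\end{equation}
Given $\theta$ and $s\in\{\pm1\}^k$, define $y^\theta(t,s)\in[-2Y,2Y]^k$ by
\begin{equation}\label{eq:y}
y^\theta_j(t,s)=a_j+b_j\big(t_j+\tau_j(t)\big)+\eta s_j .
\end{equation}

\begin{lemma}\label{lem:small}
For all $\theta$ and $t$, $\pE\big[P_\theta(x(t,y^\theta(t,s)))\big]\le\gamma/4$.
\end{lemma}
\begin{proof}
Fix $\theta,t$, and view all quantities as polynomials in $s$. By \eqref{eq:cycles} and \eqref{eq:test},
\[
\rho^{-\ell(j)}X_{e(j)}=t_j+\tau_j+\eta\xi_j ,
\]
where $\eta\xi_j$ collects the finer circulations and the second sum in \eqref{eq:test}. It is affine in $s$, and
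\[
\|\eta\xi_j\|_1\le k\rho+\sigma\rho^{-9}\cdot2kY=3k\eta^2 .
\]
Since $M_0X=\sigma My$, equations \eqref{eq:z} and \eqref{eq:y} give $z=\delta M(s_j-b_j\xi_j)_{j}$. Hence
\[
\|z_u/\delta-(Ms)_u\|_1\le21k\eta\le1 .
\]
The polynomial $\phi_u$ has eight linear factors. At either argument, each factor has coefficient norm at most $16$. Changing one factor at a time, we get
\[
\|\phi_u(z_u/\delta)-\phi_u((Ms)_u)\|_1\le8\cdot16^7\cdot21k\eta .
\]
The chain terms of \eqref{eq:P} vanish at the test points. By Lemma~\ref{lem:pseudo}, the quantity in question is at most $42\cdot2^{31}n^2\eta\delta^8\le\gamma/4$.
\end{proof}

\subsection{Low-degree Square Roots via Averaging}
In \eqref{eq:y}, the sign $s_j$ selects one of two nearby parallel lines in the $(t_j,y_j)$ plane. For a random slope, a bounded function has almost the same average on both lines. This is the classical smoothing property of the Radon transform; a discrete relative is used in communication complexity in \cite{hhl}. We apply it to one edge at a time, from the finest scale to the coarsest, and take a matrix square root after each step.

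\begin{lemma}\label{lem:root}
Let $B(t,y)$ be a Borel PSD-valued function with $\|B\|\le\beta$. There are $\theta$ and matrices $R_S$, $S\subseteq\{1,\ldots,k\}$, with $\|R_S^\top R_S\|\le13\beta$, such that for all $s\in\{\pm1\}^k$,
\[
\int_{[0,1]^k}B(t,y^\theta(t,s))\,\mathrm dt=R(s)^\top R(s),
\]
where $R(s)=\sum_S\eta^{|S|/8}s^SR_S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:root}.
\end{proof}

\section{Performance Analysis}\label{sec:analysis}
\subsection{Accuracy}
An accurate formulation yields certificates of positivity. The following is a version of the factorization theorem for conic lifts \cite{gpt}, with a rescaling in the spirit of \cite{bdp}. Let $\mathcal P$ be the span of the monomials of degree at most $8$ that are supported in a scope. Let $\mathcal P_+$ consist of the $p\in\mathcal P$ that satisfy $\|p\|_1\le1$ and are nonnegative on $[-1,1]^n$.

\begin{lemma}\label{lem:factor}
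Let $m\ge8$, $3N\epsilon\le1$, and $\bar r=r(\epsilon)+2(n+1)^8+3$. There are PSD matrices $A_p$ for $p\in\mathcal P_+$ and $B_x$ for $x\in[-1,1]^n$ such that $x\mapsto B_x$ is Borel and
\[
\langle A_p,B_x\rangle=p(x)+3N\epsilon,\quad \tr A_p\le2,\quad \tr B_x\le\bar r .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:factor}.
\end{proof}

\subsection{Complexity}
We first bound the size in terms of a frame. This step does not use Assumption~\ref{assump:link}.

\begin{lemma}\label{lem:bound}
Let $m\ge8$ and $0<\epsilon\le(2nN)^{-13160}$. If there is a $\kappa$-linked frame, then $r(\epsilon)\ge(1/\epsilon)^{\kappa/21056-2}$.
\end{lemma}
\begin{proof}
The claim is trivial for $\kappa<16$. Otherwise, use Section~\ref{sec:design} with $\eta=\epsilon^{1/329}\le(2nN)^{-40}$. Take the matrices of Lemma~\ref{lem:factor}. Apply Lemma~\ref{lem:root} to $B(t,y)=B_{x(t,y)}$ with $\beta=\bar r$, and let $\theta$ be the resulting parameter. By Lemma~\ref{lem:positive},
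\[
p=(P_\theta-\gamma)/(9^8n)\in\mathcal P_+ .
\]
Set $Z_S=R_SA_p^{1/2}$ and $Z(s)=\sum_S\eta^{|S|/8}s^SZ_S$. Then $\|Z_S\|^2=\langle A_p,R_S^\top R_S\rangle\le26\bar r$, and
\[
\|Z(s)\|^2=\int_{[0,1]^k}p\big(x(t,y^\theta(t,s))\big)\,\mathrm dt+3N\epsilon .
\]
Since $\gamma/(9^8n)=\eta^{328}/(9^8n^3)\ge12N\epsilon$, Lemma~\ref{lem:small} gives
\begin{equation}\label{eq:negative}
\pE\|Z\|^2\le-9N\epsilon+3N\epsilon\le-6\epsilon .
\end{equation}

Now expand $\|Z\|^2$ over pairs $(S,S')$. The pairs with $|S|,|S'|\le d$ form a sum of squares of polynomials of degree at most $d$, on which $\pE$ is nonnegative. Every other pair contributes at most $26\bar r\,\eta^{(|S|+|S'|)/8}$ in absolute value. Since $k\eta^{1/8}\le\eta^{1/16}\le1/2$,
\[
\sum_S\eta^{|S|/8}\le2,\qquad\sum_{|S|>d}\eta^{|S|/8}\le2\eta^{(d+1)/16}.
\]
Therefore $\pE\|Z\|^2\ge-208\,\bar r\,\eta^{(d+1)/16}$. We compare this with \eqref{eq:negative} and use $\bar r\le6(n+1)^8r(\epsilon)$ to obtain
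\[
r(\epsilon)\ge\frac{\epsilon\,\eta^{-(d+1)/16}}{208(n+1)^8}\ge\epsilon^2\,\eta^{-\kappa/64}.
\]
The claim follows because $64\cdot329=21056$.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose that Assumption~\ref{assump:link} holds, $m\ge8$, and $0<\epsilon\le(2nN)^{-C}$. Then
\begin{equation}\label{eq:main}
\Big(\frac1\epsilon\Big)^{cw-2}\le r(\epsilon)\le n\Big(\frac{4m^2}{\epsilon}\Big)^{(w+1)/2}.
\end{equation}
The upper bound is achieved by an LP. It holds without Assumption~\ref{assump:link} and for all $\epsilon\le1$.
\end{theorem}
\begin{proof}
For $w\ge w_0$, the lower bound follows from Lemmas~\ref{lem:frame} and~\ref{lem:bound}. For $w<w_0$, it is trivial once $c\le2/w_0$. The upper bound is proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
Some relation between $\epsilon$ and the problem size is necessary. Add $\lceil N/\epsilon\rceil$ agents with one private variable each. The original agents then affect the average by at most $\epsilon$ and can be ignored. The remaining univariate problems have exact SDPs of total size $\mathcal O(mN/\epsilon)$, whatever $w$ is.
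\end{remark}

\section{Further Discussions and Applications}\label{sec:discussion}
\subsection{Arbitrary Patterns of Sharing}
We now drop Assumption~\ref{assump:link}. We say that the variables are \emph{two-dimensional} if they are partitioned into pairs and every scope is a union of pairs. Complex voltages and planar positions are of this kind.

\begin{theorem}\label{thm:general}
There are absolute constants $c,C>0$ such that, for arbitrary scopes with $w\ge2$, $m\ge8$, and $0<\epsilon\le(2nN)^{-C}$, we have $r(\epsilon)\ge(1/\epsilon)^{cw'-2}$, where
\begin{enumerate}
\item $w'=w/(\log_2w)^{C}$ if the variables are two-dimensional;
\item $w'=w$ if $\Gamma$ is planar;
\item $w'=w^{1/10}$ in every case.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Part 3 and the upper bound in \eqref{eq:main} give a dichotomy. For fixed $m\ge8$, the exponent $\limsup_{\epsilon\to0}\log r(\epsilon)/\log(1/\epsilon)$ is bounded over a family of patterns exactly when $w$ is. The instances used in parts 2 and 3 are sums of univariate polynomials and bilinear terms. Thus bilinear couplings between objectives of the kind studied in \cite{he} already cause the growth.

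\subsection{The Multivariate Extension of CPCA}
Fix a network that satisfies Assumption~\ref{assump:link}, with $w$ above an absolute constant. Analytic local objectives have proxies of degree $m=\mathcal O(\log(1/\epsilon))$, so the number of coefficients is polylogarithmic in $1/\epsilon$. By Theorem~\ref{thm:main}, any formulation \eqref{eq:sdp} for the last stage still has size $(1/\epsilon)^{\Omega(w)}$, even if it only handles proxies of degree eight. Changing the basis or the hierarchy can improve the exponent of a grid by at most a constant factor.

The other method in \cite{he}, which compares stationary points, behaves differently. For fixed $n$, critical point methods approximate the minimum in time polynomial in $m$, $\log(1/\epsilon)$, and the bit length of the coefficients \cite{bpr}. The two methods are interchangeable in one variable, but on these networks their dependence on $\log(1/\epsilon)$ differs exponentially.

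\subsection{Limitations}
The bounds concern formulations fixed before the objective is known. They do not cover branch-and-bound, adaptive cuts, or SDPs whose data depend nonlinearly on $F$. The constants are poor, so the lower bounds say nothing for small $w$. Part 3 of Theorem~\ref{thm:general} leaves a polynomial gap in the exponent. Our proof uses continuous variables and does not settle the conjecture in \cite{aboulker}.

\section{Conclusion}\label{sec:conclusion}
We studied SDPs whose data are affine in polynomial local objectives of a fixed degree at least eight. When each variable is shared by at most two agents and the treewidth $w$ is large, their least size at high accuracy is $(1/\epsilon)^{\Theta(w)}$ on every network. For arbitrary patterns, the exponent lies between a fixed power of $w$ and $(w+1)/2$, again for large $w$. Open problems include closing this gap, finding the best constant in the exponent, and treating objectives of lower degree.

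\appendices
\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
Assume $w\ge16$ and put $\kappa_1=\lfloor w/8\rfloor-1$. Let $G$ have the agents as vertices and the variables as edges, where a private variable joins its agent to a new leaf. Then $\Gamma=L(G)$, and $G$ has maximum degree $\Delta=\max_i|\mathcal I_i|$. We first find a $\kappa_1$-linked graph $G_1$ whose vertices are agents, and obtain $H_0$ by splitting its vertices.

\emph{Case $\Delta\ge w$.}
Let $G_1$ consist of an agent with a largest scope and $2\lfloor w/2\rfloor$ of its variables, regarded as loops. These variables are the chains. Taking $W$ to be all the loops shows that $G_1$ is $\kappa_1$-linked. Split the vertex so that $H_0$ is a cycle of length $\lfloor w/2\rfloor$ with every edge doubled. It is $4$-regular and $4$-edge-connected.

\emph{Case $\Delta<w$.}
For a graph $G'$, let $\Lambda(G')$ be the graph on its half-edges, two of which are adjacent if they belong to one edge or meet at one vertex. Contracting each pair of halves gives $L(G')$. Conversely, we may replace each edge in a bag by its two halves. Hence
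\begin{equation}\label{eq:half}
\tw(L(G'))\le\tw(\Lambda(G'))\le2\tw(L(G'))+1 .
\end{equation}
Among the topological minors $G_1$ of $G$ with $\tw(\Lambda(G_1))\ge w$, loops allowed, choose one with the fewest vertices plus edges. It is connected and has maximum degree at most $\Delta$.

A vertex is simplicial if its neighbors form a clique. Deleting a simplicial vertex of degree less than $w$ preserves the inequality $\tw\ge w$. The halves of a loop are such vertices of $\Lambda(G_1)$, so $G_1$ has no loops. A bridge of $G_1$ gives a bridge of $\Lambda(G_1)$. Its removal preserves the inequality and makes both halves simplicial. Hence $G_1$ has no bridges.

Suppose that two edges form a cut of $G_1$. Both sides are then connected. Close each side by joining its two loose half-edges into one edge. This gives two smaller topological minors. By minimality, their half-edge graphs have tree decompositions of width less than $w$. Each decomposition has a bag containing both loose halves. Join these two bags through a new bag containing all four. The result is a decomposition of $\Lambda(G_1)$ of width less than $w$, a contradiction.

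Thus $G_1$ is loopless and $3$-edge-connected. By \eqref{eq:half} and (F1), it is $\kappa_1$-linked. Its edges are edge-disjoint paths of $G$, which we take as the chains. Every integer at least $7$ is a sum of threes and fours. By (F3), we split the vertices of degree at least $7$ accordingly, leave the others intact, and obtain a $3$-edge-connected graph $H_0$.

\emph{Completing the frame.}
In both cases, call the vertices that come from one agent a \emph{cloud}, and let that agent own them. Form $H$ by adding a graph from (F4) on each cloud. Degrees in $H$ are at most $7$. Since $H_0$ has at most $n$ edges and minimum degree at least $3$, there are at most $2n/3$ vertices and at most $n$ added edges.

Let each added edge $j$ choose one of its ends. At each vertex, assign distinct incident edges $e(j)$ of $H_0$ to the at most three added edges that chose it. An edge of $H_0$ is then used by itself and at most once from each end. Both ends of an added edge have the same owner, so we have a frame.

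\emph{Linkedness.}
Let $\kappa=\lfloor\kappa_1/(1+8/\beta_0)\rfloor$, and delete a set $S$ of at most $\kappa$ edges from $H$. In each cloud, consider the components formed by the surviving added edges. Call a vertex \emph{stray} if its component has at most half of the vertices of the cloud. The other vertices of a cloud lie in one component. By (F4), there are at most $2\kappa/\beta_0$ stray vertices. They lie in split clouds, so each meets at most four edges of $H_0$.

Let $S_1$ consist of the edges of $H_0$ that lie in $S$ or meet a stray vertex. Then $|S_1|\le\kappa_1$. The edges of any component of $G_1-S_1$ lie in a single component of $H-S$. Hence $H$ is $\kappa$-linked, with the same set $W$ as $G_1$. For large $w$, we have $\kappa\ge c_1w$. \qed

\section{Proof of Lemma~\ref{lem:pseudo}}\label{app:pseudo}
The number $(Ms)_u$ is a sum of $\deg_H(u)\le7$ signs. Its residue modulo $4$ is determined by the parity of the number of negative terms. Hence there is $\chi_u\in\{\pm1\}$ such that $(Ms)_u\in Q_u$ exactly when $s^{\partial u}=\chi_u$.

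Call $S$ a \emph{small cut} if $|S|\le2d$ and $S=\partial K$ for some $K$, possibly empty. As $H$ is connected, $K$ is unique up to complement. Let $K_S$ be the side that avoids $\mathcal C(S)$. Define $\pE[s^S]=\prod_{u\in K_S}\chi_u$ for small cuts and $\pE[s^S]=0$ otherwise. Part 1 is immediate.

Suppose that $S$, $S'$, and $S\triangle S'$ are small cuts. Since $|S\cup S'|\le\kappa$, the sets $K_S$, $K_{S'}$, and $K_{S\triangle S'}$ all avoid $\mathcal C(S\cup S')$. The set $K_S\triangle K_{S'}$ has boundary $S\triangle S'$ and also avoids it. Hence $K_{S\triangle S'}=K_S\triangle K_{S'}$, and
\begin{equation}\label{eq:mult}
\pE[s^{S\triangle S'}]=\pE[s^S]\,\pE[s^{S'}].
\end{equation}

Call two sets of size at most $d$ equivalent if their symmetric difference is a cut. Choose a representative $S_0$ of each class. For $\psi=\sum_{|S|\le d}\psi_Ss^S$, equation \eqref{eq:mult} gives
\[
\pE[\psi^2]=\sum_{S_0}\Big(\sum_{S\sim S_0}\psi_S\,\pE[s^{S\triangle S_0}]\Big)^2\ge0 ,
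\]
which is part 2.

The component $\{u\}$ of $H-\partial u$ has no edges, so $K_{\partial u}=\{u\}$. Let $S\subseteq\partial u$. As $2d\ge8$, either both or neither of $S$ and $S\triangle\partial u$ are small cuts. In both cases $\pE[s^Ss^{\partial u}]=\chi_u\pE[s^S]$. The function $\psi=\phi_u((Ms)_u)$ depends only on the edges in $\partial u$ and satisfies $\psi=\psi\cdot(1-\chi_us^{\partial u})/2$. Hence $\pE[\psi]=0$. \qed

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}
\emph{Averaging over two lines.}
Let $Y'=(1+1/k)Y$ and $|\tau|+2\le Y/k$. For a bounded Borel matrix function $\Phi$ on $[0,1]\times[-Y',Y']$, put
\[
\Phi_\pm(a,b)=\int_0^1\Phi\big(t,a+b(t+\tau)\pm\eta\big)\,\mathrm dt .
\]
Let $(a,b)$ be uniform on $[-Y,Y]\times[0,1]$, and let the argument of $\Phi$ be uniform on its domain. We claim that
\begin{align}
\E\|\Phi_\pm\|^2&\le(1+1/k)\,\E\|\Phi\|^2,\label{eq:avg1}\\
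\E\|\Phi_+-\Phi_-\|^2&\le8\pi\eta\,(1+1/k)\,\E\|\Phi\|^2 .\label{eq:avg2}
\end{align}
Extend $\Phi$ by zero. Jensen's inequality and integration over all $a\in\mathbb R$ give \eqref{eq:avg1}, the factor being $Y'/Y$. For \eqref{eq:avg2}, take the unitary Fourier transform in $a$. The transform of $\Phi_+-\Phi_-$ is
\[
2\mathrm i\sin(\eta\omega)\,\mathrm e^{\mathrm i\omega b\tau}\int_0^1\widehat\Phi(t,\omega)\,\mathrm e^{\mathrm i\omega bt}\,\mathrm dt .
\]
By Plancherel's theorem, the integral of its squared norm over all $b\in\mathbb R$ equals
\[
4\sin^2(\eta\omega)\,\frac{2\pi}{|\omega|}\int_0^1\|\widehat\Phi(t,\omega)\|^2\,\mathrm dt .
\]
Use $\sin^2(\eta\omega)\le\eta|\omega|$, integrate over $\omega$, and divide by $2Y$. This proves \eqref{eq:avg2}.

\emph{A square root inequality.}
For PSD matrices $T,T'$,
\begin{equation}\label{eq:sqrt}
\|(T-T')^2\|\le\|T^2-T'^2\| .
\end{equation}
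This is a case of the Birman--Koplienko--Solomyak inequality (see \cite{ando}), and it has a short proof. If $v$ is a unit eigenvector of $T-T'$ with eigenvalue $\mu$, then
\[
|v^\top(T^2-T'^2)v|=|\mu|\,v^\top(T+T')v\ge\mu^2 .
\]
Squaring and summing over an eigenbasis gives \eqref{eq:sqrt}.

\emph{The recursion.}
Let $\lambda=\eta^{-1/8}$ and $B_0=B$. We define bounded Borel PSD functions $B_j$ of $(a_{\le j},b_{\le j},t_{>j},y_{>j})$. Given $B_{j-1}$, freeze all its arguments except $(t_j,y_j)$ and call the result $\Phi$. By \eqref{eq:triangular}, $\tau=\tau_j$ is then a constant in the allowed range. Form $\Phi_\pm(a_j,b_j)$ and set
\begin{gather*}
U=\tfrac12\big(\Phi_+^{1/2}+\Phi_-^{1/2}\big),\qquad V=\tfrac12\big(\Phi_+^{1/2}-\Phi_-^{1/2}\big),\\
B_j=[\,U\ \ \lambda V\,]^\top[\,U\ \ \lambda V\,].
\end{gather*}
The order of $B_j$ is twice that of $B_{j-1}$. With $J_j=[\,I\ \ \lambda^{-1}s_jI\,]^\top$,
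\begin{equation}\label{eq:step}
\Phi_{s_j}=(U+s_jV)^2=J_j^\top B_jJ_j .
\end{equation}
Since $U^2+V^2=(\Phi_++\Phi_-)/2$, inequality \eqref{eq:sqrt} gives
\[
\|B_j\|=\|U^2+\lambda^2V^2\|\le\tfrac12\|\Phi_++\Phi_-\|+\tfrac{\lambda^2}4\|\Phi_+-\Phi_-\| .
\]
Let $\beta_j=(\E\|B_j\|^2)^{1/2}$, where all arguments are independent and uniform, with each $y$-coordinate in $[-Y',Y']$. By \eqref{eq:avg1} and \eqref{eq:avg2}, each step multiplies this root mean square by at most
\[
(1+1/k)^{1/2}\big(1+2\eta^{1/4}\big).
\]
It starts at no more than $\beta$, and $\eta^{1/4}\le1/k$. Hence $\beta_k\le\mathrm e^{5/2}\beta\le13\beta$. The function $B_k$ depends only on $\theta$, so we can fix $\theta$ with $\|B_k(\theta)\|\le13\beta$.

\emph{The expansion.}
Integrate $B(t,y^\theta(t,s))$ over $t_1,\ldots,t_k$ in this order. By \eqref{eq:triangular}, the coordinates $y^\theta_{j'}$ with $j'>j$ do not depend on $t_j$. Thus \eqref{eq:step} applies at every step, and the integral equals $J^\top B_kJ$ with $J=J_k\cdots J_1$. The matrix $J$ is a block column with blocks $\lambda^{-|S|}s^SI$. Let $R_S$ be the corresponding block column of $B_k^{1/2}$. Then $R(s)=B_k^{1/2}J$, and $R_S^\top R_S$ is a diagonal block of $B_k$, of norm at most $13\beta$. \qed

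\section{Proof of Lemma~\ref{lem:factor}}\label{app:factor}
The space $\mathcal P$ is spanned by at most $(n+1)^8$ monomials. Assign each to an agent whose scope supports it. This defines a linear map $p\mapsto F_p$ with $f=p/N$, and $F_p$ is admissible if $\|p\|_1\le1$.

Take an $\epsilon$-accurate formulation of size $r(\epsilon)$. Regard $p$ as a variable, substitute $F=F_p$, and add the constraints $\mu\ge-2\epsilon$ and $\|p\|_1\le1$. With auxiliary variables, the last one takes at most $2(n+1)^8+1$ inequalities. We obtain a spectrahedron $\mathcal S$, defined by equations and a constraint $\widehat{\mathcal L}\succeq0$ of order at most $\bar r-1$.

Every $p\in\mathcal P_+$ lifts to a point of $\mathcal S$, since $\val(F_p)\ge-\epsilon$. At any point of $\mathcal S$, accuracy gives $\min p/N\ge-3\epsilon$. Thus, for each $x$, the affine function $p(x)+3N\epsilon$ is nonnegative on $\mathcal S$.

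Restrict to the affine hull of $\mathcal S$, and compress $\widehat{\mathcal L}$ to its range at a relative interior point. Slater's condition then holds. By strong duality, the affine function equals $\langle B,\widehat{\mathcal L}\rangle+b$ on $\mathcal S$, for some $B\succeq0$ and $b\ge0$. Take $A_p=\operatorname{diag}(\widehat{\mathcal L},1)$ at a lift of $p$, and $B_x=\operatorname{diag}(B,b)$. This gives the required identity in order at most $\bar r$, with all values at most $2$.

Compress all matrices to the sum of the ranges of the $A_p$. Some convex combination of the $A_p$ is now positive definite, so the PSD solutions $B_x$ of the identity are uniformly bounded. Finitely many of its equations imply all the others. Hence the solution of least norm is a semialgebraic, and thus Borel, function of $x$. We use this solution.

Finally, compress to the sum of the ranges of the $B_x$. Let $\bar B$ maximize the determinant on their closed convex hull. It is positive definite. After inverse congruences on the two families, we may assume $\bar B=I$. Optimality gives $\tr(B_x-I)\le0$, so $\tr B_x\le\bar r$. Also $\tr A_p=\langle A_p,\bar B\rangle\le2$. \qed

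\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}
Let $K=\lceil1.2m/\sqrt\epsilon\,\rceil$. Restrict each variable to the $K+1\le2m/\sqrt\epsilon$ points $\cos(\pi j/K)$, $0\le j\le K$. Write a minimizer as $\cos\vartheta$ coordinatewise, and let $\vartheta+h$ be a vector of grid angles with $\|h\|_\infty\le\pi/(2K)$.

The function $\psi(t)=f(\cos(\vartheta+th))$ is bounded by $1$ on $\mathbb R$, and its frequencies are at most $m\pi/(2K)$ in absolute value. Since $\psi'(0)=0$, Bernstein's inequality gives
\[
\psi(1)-\psi(0)\le\pi^2m^2/(8K^2)\le\epsilon .
\]

Take a rooted tree decomposition of width $w$ with at most $n$ bags. Each scope is a clique, so we can assign each agent to a bag containing its scope. For a nonroot bag $\mathcal B$, let $v_{\mathcal B}$ be a table of free variables indexed by the grid values on its intersection with its parent. For the root, let $v_{\mathcal B}=\mu$. For every grid assignment of every bag, impose
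\[
v_{\mathcal B}\le\frac1N\sum_{i\text{ assigned to }\mathcal B}f_i+\sum_{\mathcal B'\text{ child of }\mathcal B}v_{\mathcal B'} .
\]
Summing over the bags shows that $\mu$ is at most the grid minimum, and the dynamic programming tables attain it. There are at most $n(K+1)^{w+1}$ inequalities, all affine in $(F,\mu,v)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
By decreasing $c$, we may assume that $w'$ exceeds any given constant.

\emph{Part 1.}
Contract each pair of variables in $\Gamma$. The resulting graph has treewidth at least $(w-1)/2$. By (F5), it has a subgraph $G$ of maximum degree at most $3$ and treewidth $\Omega(w/\mathrm{polylog}\,w)$, without isolated vertices. By Hall's theorem, the vertices of degree $3$ can pick distinct incident edges. Each vertex assigns one of its two variables to each incident edge that it did not pick.

We define new scopes. A vertex receives its assigned variables and, if it picked an edge, the variable assigned to that edge by the other end. An edge picked by neither end receives its two assigned variables. Each assigned variable lies in two new scopes, and each new scope lies in an original scope.

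The new interaction graph is the line graph of a subdivision of $G$. Its treewidth is at least $(\tw(G)-1)/2$, as one sees by replacing each edge in a bag by its two ends. Lemma~\ref{lem:frame} gives a frame for the new scopes. After replacing each owner by an agent whose scope contains its scope, this is a frame for the original problem. Lemma~\ref{lem:bound} completes the proof.

\emph{Parts 2 and 3.}
Let $\Pi_g$ be the problem whose agents form a $g\times g$ grid, with one variable per link and degree $8$. It satisfies Assumption~\ref{assump:link} and has treewidth at least $(g-1)/2$. We show, for an absolute constant $K$, that if $\Gamma$ has a $Kg\times Kg$ grid minor, then $\Pi_g$ has an $\epsilon^{1/6}$-accurate formulation of size $r(\epsilon)$. Theorem~\ref{thm:main} and (F5) then give both parts, after enlarging $C$. Below, $\nu$ denotes bounds of the form $(2nN)^{\mathcal O(1)}$.

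We use an elementary penalty estimate. Let $\psi$ be $L$-Lipschitz on a box, and let $Q$ vanish on a nonempty closed subset $\mathcal Z$, with $Q\ge\dist(\cdot,\mathcal Z)^2/L$. Minimizing $-Lh+h^2/(\alpha L)$ over $h$ shows that, for $\alpha>0$,
\begin{equation}\label{eq:penalty}
0\le\min_{\mathcal Z}\psi-\min(\psi+Q/\alpha)\le\alpha L^3/4 .
\end{equation}

The polynomials of degree at most $8$ in four variables are spanned by the powers of finitely many fixed linear forms, each of coefficient norm at most $1$. Hence every local objective of $\Pi_g$ is a sum of univariate polynomials of these forms, with bounded coefficients that depend linearly on it.

Compute the forms by a fixed circuit of two-input linear gates and two-output copy gates. Draw it in a square with one input on each side. Replace each crossing of wires $u,v$ by the standard planar crossover, which computes $h=(u+v)/2$, $2h-u$, and $2h-v$. All wire values stay in $[-1,1]$. Introduce one variable per wire, and join the wires that meet at a gate. Each gate has at most three wires, so this is a fixed plane graph. It is a minor of a sufficiently fine grid, with its inputs at the midpoints of the sides. Gluing $g^2$ such tiles along shared inputs gives a graph $\Gamma_1$ that is a minor of a $Kg\times Kg$ grid, and hence of $\Gamma$. Unused inputs on the boundary remain as free variables.

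Put $\alpha=\epsilon^{1/5}$. Write the objective of $\Pi_g$ in terms of the output wires, and add $1/\alpha$ times the sum of the squared gate residuals. Recomputing all wires from the inputs moves a point by at most a constant times the norm of the residuals. By \eqref{eq:penalty}, the minimum changes by at most $\nu\alpha$. The new polynomial has coefficient norm at most $\nu/\alpha$. Its monomials are univariate or are products along edges of $\Gamma_1$.

Now take the branch sets of the minor $\Gamma_1$ in $\Gamma$. Place each univariate monomial on a variable of its branch set, and each product on an edge between the two branch sets. Add $\alpha^{-4}$ times the squared differences along a spanning tree of each branch set. By \eqref{eq:penalty} with $L=\nu/\alpha$ and parameter $\alpha^4$, the minimum again changes by at most $\nu\alpha$.

The final polynomial depends affinely on the instance of $\Pi_g$, and its coefficient norm is at most $\nu\alpha^{-4}$. Divide it by this bound and distribute its monomials among the agents. This gives an admissible instance of \eqref{eq:problem}. Substituting it into \eqref{eq:sdp} and rescaling $\mu$ gives a formulation for $\Pi_g$ of the same size. Its error is at most $\nu\alpha+\nu\alpha^{-4}\epsilon=2\nu\epsilon^{1/5}$, which is at most $\epsilon^{1/6}$ when $C$ is large enough. \qed

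\end{document}
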